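# NONPARAMETRIC PREWHITENING OF CONDITIONAL QUANTILES WITH AN ARBITRARY BANDWIDTH RATIO

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the prewhitening quantile estimator of Su and Ullah (2008), and its iterates, at an interior point where the quantile is positive. The data are stationary and α-mixing at rate $j^{-\lambda}$, $\lambda>2$, with Lipschitz densities and a standard bound on pairs of regressors, and the kernel satisfies a mild continuity condition. Let $a$ be the smaller and $b$ the larger of the two bandwidths; either may belong to the pilot. If the quantile function has Lipschitz second derivatives, the estimator is asymptotically normal with negligible bias whenever $b\to0$, $na^d\to\infty$ and $na^{d+4}b^2\to0$. The last condition cannot be weakened when $a$ decays polynomially. For smoother quantile functions and densities, we find the exact leading bias after $m$ prewhitening steps and obtain the rate $n^{-s/(2s+d)}$, $s=2m+2$. This may require faster mixing only if $m\ge2$ and $d\ge3$.

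*Key words and phrases:* Bahadur representation, bias reduction, local linear quantile regression, prewhitening estimator, strong mixing.

## 1. Introduction

Quantile regression, introduced by Koenker and Bassett (1978), now has an extensive nonparametric theory. For independent data see Chaudhuri (1991), Yu and Jones (1998), and Guerre and Sabbah (2012). For mixing data see Honda (2000) and Kong, Linton and Xia (2010). A familiar drawback of the local linear estimator is that, at the optimal bandwidth, its bias is of the same order as its standard deviation.

Su and Ullah (2008), henceforth SU, remove this bias by prewhitening. They divide the responses by a pilot estimate with bandwidth $h_0$ and run a second local linear quantile regression with bandwidth $h$. Let $q(x)$ be the $\tau$-th conditional quantile at $x\in\mathbb R^d$. For α-mixing data, with the densities and the second derivatives of $q$ Lipschitz, their Theorem 2.2 states that

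$$\sqrt{nh^d}\,(\widehat q(x)-q(x))\xrightarrow{d}N\Big(0,\;V_\tau\int K^2\Big),\qquad V_\tau=\frac{\tau(1-\tau)}{[f_{Y|X}(q(x)|x)]^2f_X(x)},\tag{1.1}$$

provided that

$$(h/h_0)^d\log n\to0,\qquad nh^dh_0^6\to0,\qquad nh^d\to\infty.\tag{1.2}$$

The theorem does not identify the remaining bias, and it requires a pilot bandwidth much larger than $h$.

The closest related results concern conditional means and densities. Linton and Nielsen (1994) and Jones, Linton and Nielsen (1995) obtain a fourth order bias by multiplicative correction with a common bandwidth. Hengartner, Matzner-Løber, Rouvière and Burr (2009) take $h/h_0\to0$ in i.i.d. univariate mean regression, and obtain bias $o(h^2)$ with no change in variance. Di Marzio and Taylor (2008) iterate an additive correction. Calonico, Cattaneo and Titiunik (2014) subtract an estimated second derivative and allow any ratio between their two bandwidths; Qu and Yoon (2019) use a correction of that kind for quantiles. In a prewhitened quantile regression the whole estimated pilot curve enters a discontinuous score, so these arguments do not carry over.

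In this paper we give a limit theory for quantile prewhitening that places no restriction on the ratios of the bandwidths. It goes beyond SU's theorem in three respects.

First, under SU's assumptions on the data, (1.2) is replaced by

$$b\to0,\qquad na^d\to\infty,\qquad na^{d+4}b^2\to0,\tag{1.3}$$

where $a=\min(h,h_0)$ and $b=\max(h,h_0)$. The variance is explicit for every ratio, and (1.1) holds if $h/h_0\to0$. When $a$ decays polynomially, the last condition in (1.3) is also necessary for the conclusion to hold in all such models.

Second, when $q$ has four continuous derivatives and the densities have two, we find the leading bias, which is proportional to $h^2h_0^2$. The same estimator then attains the rate $n^{-4/(d+8)}$. Under (1.2) the rate is always slower than $(n/\log n)^{-3/(d+6)}$.

Third, prewhitening can be repeated. Take $m$ steps, and let $q$ have $s=2m+2$ continuous derivatives and the densities $2m$. Then the rate $n^{-s/(2s+d)}$ is attained, and suitable pilot bandwidths give (1.1) whenever $nh^d\to\infty$ and $nh^{d+2s}\to0$. SU's mixing condition suffices if $m=1$ or $d\le2$; otherwise we may need a faster polynomial rate.

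We add one hypothesis to those stated by SU, a continuity condition on the kernel that holds for Lipschitz and uniform kernels. Our results concern a fixed interior point, fixed $\tau$ and $m$, and deterministic bandwidths.

Section 2 defines the estimators and states the results. The proofs are in Section 3.

## 2. Repeated Nonparametric Prewhitening

### 2.1. The estimators

We observe $\{(Y_t,X_t),\ t=1,\dots,n\}$. Let $\psi_\tau(e)=\tau-1(e\le0)$, $\rho_\tau(e)=e\psi_\tau(e)$, $K_h(u)=h^{-d}K(u/h)$ and $\chi(u)=(1,u')'$. Fix $m\ge1$ and bandwidths $h_0,\dots,h_m$, and put

$$a=\min_kh_k,\qquad b=\max_kh_k,\qquad N=na^d.$$

Start from $\widehat q_{-1}\equiv1$. For $k=0,\dots,m$, let $\widehat q_k(z)$ be the intercept of any measurable minimizer of

$$\sum_{t=1}^n\rho_\tau\Big(\frac{Y_t\,\widehat q_{k-1}(z)}{\widehat q_{k-1}(X_t)}-\beta_0-\beta_1'(X_t-z)\Big)K_{h_k}(X_t-z),\tag{2.1}$$

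where a ratio with zero denominator is set to zero. Thus $\widehat q_0$ is the local linear estimator, and $\widehat q_1$ is SU's estimator with $h=h_1$.

As Guerre and Sabbah (2012) do for local polynomials, we center the estimator at its population version. Let $\varepsilon_t=Y_t-q(X_t)$, and

$$g(e,z)=f_X(z)f_{Y|X}(q(z)+e|z),\qquad g_0=g(0,x),\qquad G(e,z)=\int_0^eg(t,z)\,dt.$$

Set $\overline q_{-1}\equiv1$ and $\overline q_k(z)=\overline q_{k-1}(z)\theta^{(k)}_0(z)$, where $\theta^{(k)}(z)=(\theta^{(k)}_0(z),\dots,\theta^{(k)}_d(z))'$ solves

$$\int K(u)\chi(u)\,G\big(\overline q_{k-1}(z+h_ku)\,\theta'\chi(u)-q(z+h_ku),\;z+h_ku\big)\,du=0.\tag{2.2}$$

Lemma 3.2 shows that the root exists and is unique for $z$ near $x$ and large $n$. Finally, define

$$L_{-1}=0,\qquad L_k=L_{k-1}+K_{h_k}-K_{h_k}*L_{k-1},\qquad s_n^2=\frac{V_\tau}{n}\int L_m^2.\tag{2.3}$$

**Remark 1.** The kernel $L_m$ is symmetric in the bandwidths. For $m=1$,
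$$Ns_n^2=V_\tau\int(K+K_{b/a}-K*K_{b/a})^2.$$
When $a=b$ the kernel here is the twicing kernel $2K-K*K$ of Stuetzle and Mittal (1979).

### 2.2. Asymptotic theory for the prewhitening estimators

Let $U$ be a closed ball centered at $x$. Cubes have sides parallel to the axes. We use the following assumptions.

(B1) (i) The process $\{(Y_t,X_t)\}$ is strictly stationary and α-mixing, with $\alpha(j)=O(j^{-\lambda})$ for some $\lambda>2$.

(ii) The functions $q$ and $f_X$ are positive and Lipschitz on $U$. The conditional density $f_{Y|X}(\cdot|\cdot)$ is positive and Lipschitz near $(q(x),x)$.

(iii) There are $j_0$, $\nu_0>0$ and $C$ such that, for each cube $B\subset U$ of volume $v\le1$, $P(X_1\in B,X_{1+j}\in B)$ is at most $Cv^2$ if $j\ge j_0$, and at most $Cv^{1+\nu_0}$ if $1\le j<j_0$.

(B2) $K$ is a bounded, compactly supported density with $\int uK(u)du=0$. Its oscillation $\Omega_r(u)$ over the open ball with center $u$ and radius $r$ satisfies $\int\Omega_r(u)du\le Cr$ for $0<r\le1$.

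(B3) As $n\to\infty$, $b\to0$, $N\to\infty$, and $N=O(n^\varsigma)$ for some $\varsigma<\min\{1,\,4\lambda/(2\lambda+d+2)\}$.

At an interior point, B1 follows from SU's Assumption A1 and their convention that responses are positive. In particular, they assume $\sum_jj^{c}\alpha(j)^{c'}<\infty$ with $0<c'<\min(c,1)$. Since $\alpha$ is nonincreasing, this gives B1(i) with $\lambda=(c+1)/c'>2$. Assumption B1(iii) is weaker than a bound on the densities of $(X_1,X_{1+j})$, and it allows $X_t$ to contain several lags of $Y_t$.

The oscillation bound in B2 is the added hypothesis. It is weaker than the Lipschitz condition of Masry (1996), whose argument SU invoke. The last part of B3 holds for every $d$ and every $\lambda>2$ if $na^{d+8}=O(1)$, since $8/(d+8)<8/(d+6)<4\lambda/(2\lambda+d+2)$. Hence B3 follows from either (1.2) or (1.3).

We begin with a Bahadur representation.

**Theorem 2.1.** *Under Assumptions* B1–B3,

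$$\widehat q_m(x)-\overline q_m(x)=\frac1{ng_0}\sum_{t=1}^nL_m(X_t-x)\psi_\tau(\varepsilon_t)+o_P(N^{-1/2}).$$

**Remark 2.** The usual route to such a result is a uniform expansion of the pilot. Expansions like that of Kong, Linton and Xia (2010) require $nh_0^d/\log n\to\infty$ and further summability conditions on $\alpha$. We do not use uniform consistency of the pilot. We show instead that the expected fraction of small cubes on which it fails is $o(N^{-1/2})$. Since the score is bounded, those cubes do not affect the next fit.

For the main theorem, let $B_n=\overline q_m(x)-q(x)$, $\mu_2=\int uu'K(u)du$ and $\mathcal Df=\frac12\mathrm{tr}(\mu_2\ddot f)$. If $q$ is twice continuously differentiable on $U$, let

$$\omega(r)=r+\sup\{\|\ddot q(z)-\ddot q(\widetilde z)\|:\ z,\widetilde z\in U,\ \|z-\widetilde z\|\le r\}.$$

**Theorem 2.2.** *Under Assumptions* B1–B3, *$s_n^2\asymp1/N$ and*

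$$\frac{\widehat q_m(x)-q(x)-B_n}{s_n}\xrightarrow{d}N(0,1).\tag{2.4}$$

*If one bandwidth is of smaller order than all the others, then $Ns_n^2\to V_\tau\int K^2$. The bias behaves as follows.*

(i) *If $m=1$ and $q$ is twice continuously differentiable on $U$, then $B_n=O(a^2\omega(b))$.*

(ii) *If $q$ has $2m+2$ continuous derivatives near $x$, and $f_X$ and $f_{Y|X}(\cdot|\cdot)$ have $2m$ continuous derivatives near $x$ and $(q(x),x)$, respectively, then*

$$B_n=(-1)^m\Big(\prod_{k=0}^mh_k^2\Big)\Big\{q(x)\,\mathcal D^m\Big(\frac{\mathcal Dq}{q}\Big)(x)+o(1)\Big\}.\tag{2.5}$$

**Corollary 2.3.** *Let $m=1$, let* B2 *hold, and suppose $b\to0$ and $N\to\infty$.*

(i) *Suppose* B1 *holds and $\ddot q$ is Lipschitz on $U$. If $na^{d+4}b^2\to0$, then*

$$(\widehat q_1(x)-q(x))/s_n\xrightarrow{d}N(0,1),\tag{2.6}$$

*and* (1.1) *holds when also $h_1/h_0\to0$. If instead $h_0\asymp h_1\asymp n^{-1/(d+6)}$, then $\widehat q_1(x)-q(x)=O_P(n^{-3/(d+6)})$.*

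(ii) *There is an i.i.d. model satisfying* B1, *with $\ddot q$ Lipschitz, in which* (2.6) *fails whenever $na^{d+4}b^2\not\to0$ and $N=O(n^\varsigma)$ for some $\varsigma<1$.*

**Corollary 2.4.** *Let $s=2m+2$. Assume* B1, B2, *the smoothness in Theorem* 2.2(ii), *and $\lambda>s(d+2)/\{2(d+s)\}$. The last inequality is automatic if $m=1$ or $d\le2$.*

(i) *If $h_k\asymp n^{-1/(2s+d)}$ for all $k$, then $\widehat q_m(x)-q(x)=O_P(n^{-s/(2s+d)})$.*

(ii) *Let $h_m=h$ with $nh^d\to\infty$ and $nh^{d+2s}\to0$, and let $h_0=\dots=h_{m-1}=hl_n$. If $l_n\to\infty$ slowly enough, then* (1.1) *holds for $\widehat q_m$.*

**Remark 3.** Take $d=1$ and $h\asymp n^{-1/5}$. Condition (1.2) confines the pilot bandwidth to $n^{-1/5}\log n\ll h_0\ll n^{-2/15}$. Corollary 2.3 allows every $h_0$ with $h_0\to0$ and $nh_0\to\infty$. For $d=1$, (1.3) has the same form as the condition found by Calonico, Cattaneo and Titiunik (2014) for their bias-corrected estimator of conditional means.

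**Remark 4.** With $m=d=1$ and $h_0=h_1$, (2.5) has the form obtained for densities by Jones, Linton and Nielsen (1995). The rate $n^{-s/(2s+d)}$ is the usual optimal rate for smoothness $s$ (Stone (1980)), and higher order local polynomials also attain it. Corollary 2.4 shows that local linear fits alone attain it, and that they keep their variance constant at rates arbitrarily close to it.

## 3. Proof of Theorems in Section 2

Throughout, $n$ is large, $y$ and $z$ are points of $\mathbb R^d$, and $C$ and $c$ are positive constants that depend on neither $n$ nor the location. Rescaling $K$ and the bandwidths, we assume that $K$ vanishes outside the unit ball. Shrinking $U$, we assume that $g$ is Lipschitz and bounded away from zero on $[-2e_0,2e_0]\times U$ for some $e_0>0$. Put $\Lambda=\int K\chi\chi'=\mathrm{diag}(1,\mu_2)$ and $\nu=\min(\nu_0,1-2/\lambda)$. For a function $f$ of $(\varepsilon,X)$, write $\mathbb P_nf=n^{-1}\sum_tf(\varepsilon_t,X_t)$ and $\mathbb Z_nf=\mathbb P_nf-Ef$.

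We use the Hilbert space covariance inequality of Dehling and Philipp (1982). If random vectors $\xi_1,\xi_2$ with Euclidean norms $\|\xi_i\|\le M_i$ are measurable with respect to two σ-fields whose strong mixing coefficient is $\alpha$, then

$$|E(\xi_1'\xi_2)-(E\xi_1)'E\xi_2|\le C\alpha M_1M_2,\tag{3.1}$$

where $C$ is absolute. In particular, it does not depend on the dimension.

**Lemma 3.1.** *Assume* B1, *and let $B\subset U$ be a cube of volume $v\le1$.*

(i) *If $|f|\le1(X\in B)$, then $\mathrm{Var}\sum_{t\in I}f(\varepsilon_t,X_t)=|I|\{Ef^2+O(v^{1+\nu})\}$, uniformly over finite sets $I$.*

(ii) *Let $|f_j|\le F\le1(X\in B)$ for $j\le J$, with $EF\le\sigma v$. There is a constant $C_0$ such that, for all $H>0$ and all integers $1\le p\le n$,*

$$E\Big(\max_j\frac{|\mathbb Z_nf_j|}{v}-\frac{C_0pH}{n}\Big)_+\le C\Big\{Je^{-H}+\frac{\sigma+v^\nu}{pv}+J^{1/2}\alpha(p)\Big\}.\tag{3.2}$$

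**Proof.** (i) We have $(Ef)^2\le Cv^2$, and the covariances at lags below $j_0$ are $O(v^{1+\nu})$. The absolute covariances at the other lags sum to at most $C\sum_j\min(v^2,j^{-\lambda})\le Cv^{2-2/\lambda}$.

(ii) Add the functions $-f_j$ to the class. Split $\{1,\dots,n\}$ into at most $2n/p$ consecutive blocks of length $p$, the last possibly shorter. Let $S_{ij}$ and $T_i$ be the sums of $f_j-Ef_j$ and of $F$ over block $i$. By (i), their variances are at most $Cpv(\sigma+v^\nu)$.

Put $M=4pv\sup_Uf_X$, and let $\widetilde S_{ij}$ be the point of $[-M,M]$ nearest to $S_{ij}$. Since $|S_{ij}|\le|T_i-ET_i|+M/2$,

$$|S_{ij}-\widetilde S_{ij}|\le(|T_i-ET_i|-M/2)_+\le\frac{(T_i-ET_i)^2}{2M}\equiv R_i,\qquad ER_i\le C(\sigma+v^\nu).$$

Let $V_{ij}=\widetilde S_{ij}+\widetilde S_{ij}^2/M$. Then $|V_{ij}|\le2M$ and $|EV_{ij}|\le C(\sigma+v^\nu)$. Let $\mathcal G_i$ be generated by blocks $1,\dots,i-2$. Apply (3.1) to the vector $V_i=(V_{ij})_j$ and the unit vector in the direction of $E(V_i|\mathcal G_i)-EV_i$. This gives $E\|E(V_i|\mathcal G_i)-EV_i\|\le CMJ^{1/2}\alpha(p)$, so

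$$E\max_j|E(V_{ij}|\mathcal G_i)|\le C\{\sigma+v^\nu+MJ^{1/2}\alpha(p)\}.$$

Let $U_j$ be the sum of $\widetilde S_{ij}-E(V_{ij}|\mathcal G_i)$ over odd $i$. As $e^t\le1+t+t^2$ on $[-1,1]$, successive conditioning gives $Ee^{U_j/M}\le1$. Therefore $E(\max_jU_j-MH)_+\le2JMe^{-H}$. The same holds for the sum $U_j^*$ over even $i$. Finally,

$$\sum_iS_{ij}\le U_j+U_j^*+\sum_i\Big\{R_i+\max_l|E(V_{il}|\mathcal G_i)|\Big\}.$$

Division by $nv$ gives (3.2). ∎

When $k$ is fixed we write $h=h_k$, $\phi=\overline q_{k-1}$, $w=q/\phi$, $\theta=\theta^{(k)}$, and

$$\ell_z(y)=\theta(z)'\chi\Big(\frac{y-z}h\Big),\qquad D_z(y)=\phi(y)\ell_z(y)-q(y),\qquad\Upsilon(z)=\inf_{\ell\ \mathrm{affine}}\ \sup_{\|y-z\|\le h}|w(y)-\ell(y)|.$$

**Lemma 3.2.** *Assume* B1, B2 *and $b\to0$. On a fixed ball about $x$, and for $0\le k\le m$,* (2.2) *has a unique root, $\theta^{(k)}$ and $\overline q_k$ have Lipschitz constant $C$, and*

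$$\sup_{\|y-z\|\le h}|\ell_z(y)-w(y)|\le C\Upsilon(z)\le Ch,\qquad\Big|\ell_z(z)-\int K(u)w(z+hu)du\Big|\le Ch\Upsilon(z).\tag{3.3}$$

*In particular $\overline q_k-q=O(h_k)$ and, if $y$ is within $4h$ of $z$ and of $\widetilde z$,*

$$|\ell_z(y)-w(z)|+|D_z(y)|\le Ch,\qquad|D_z(y)-D_{\widetilde z}(y)|\le C\|z-\widetilde z\|.\tag{3.4}$$

**Proof.** We use induction on $k$, shrinking the ball at each step. Thus $\phi$ and $w$ are uniformly Lipschitz and bounded away from zero and infinity.

The left side of (2.2) is the gradient of a convex function of $\theta$. It is $O(h)$ at $(w(z),0')'$. On a ball of fixed radius about this point it is Lipschitz in $z$, and its Jacobian in $\theta$ is at least $c\Lambda$. So there is a unique root, it lies within $Ch$ of $(w(z),0')'$, and it is Lipschitz in $z$. This proves the Lipschitz claims, $\overline q_k-q=O(h_k)$, and (3.4).

Write $G(e,y)=e\Gamma(e,y)$, where $\Gamma(e,y)=\int_0^1g(te,y)dt$. With $y=z+hu$, (2.2) reads

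$$\int K(u)\chi(u)\,\phi(y)\Gamma(D_z(y),y)\,\{\ell_z(y)-w(y)\}\,du=0,$$

and $\phi(y)\Gamma(D_z(y),y)=\phi(z)g(0,z)+O(h)$. Hence $\ell_z$ is a weighted least squares projection of $w$. This projection reproduces affine functions and is bounded in the supremum norm, which gives the first part of (3.3). The first coordinate of the equation then gives the second part. ∎

Now assume B1–B3. Choose $\kappa>0$ so small that

$$(N^{-1/8}+a+a^{d\nu})N^{(2d+1)\kappa}\to0,\qquad N^{d/4+\kappa}(nN^{-1/2-\kappa})^{-\lambda}=o(N^{-1/2}).\tag{3.5}$$

This is possible by B3. Indeed $n\ge cN^{1/\varsigma}$, so $a^d=N/n$ is bounded by a negative power of $N$, and $\lambda(1/\varsigma-1/2)>(d+2)/4$. Note that $(2d+1)\kappa<1/8$. Set

$$\varrho=N^{-2\kappa},\qquad\gamma=N^{-1/2-\kappa},\qquad\zeta=N^{-1/8},\qquad\eta=b+\varrho,$$

so that $\gamma\le\zeta\le\varrho$. Partition $\mathbb R^d$ into cubes $Q$ of side $\varrho a$, with centers $z_Q$ and volume $|Q|$, so that $x$ is a center.

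The symbols $\mathcal R$ and $\mathcal R_Q$ denote nonnegative random variables whose expectations are $o(N^{-1/2})$, uniformly over the cubes involved. They may change from line to line. They never depend on the variables $z$, $z^*$, $e$ and $\delta$ below.

**Corollary 3.3.** *In Lemma* 3.1(ii), *let $J\le N^{d/2+2\kappa}$, and write $Z=\max_j|\mathbb Z_nf_j|/v$.*

(a) *If $v\ge a^d$ and $\sigma\le C\varrho$, then $Z\le\mathcal R$.*

(b) *If $v=|Q|$ and $\sigma\le C(\zeta+a)$, then $Z\le\mathcal R$.*

(c) *If $v=|Q|$, then $Z\le\varrho\zeta+\mathcal R$.*

**Proof.** Take $H=\log(JN)$. For $p\ge n\gamma$, the first and third terms on the right of (3.2) are $o(N^{-1/2})$ by (3.5).

For (a) and (b) take $p=\lceil n\gamma\rceil$, so that $pH/n=o(N^{-1/2})$. The middle term is at most $C(\varrho+a^{d\nu})N^{\kappa-1/2}$ in (a), and at most $C(\zeta+a+a^{d\nu})N^{(2d+1)\kappa-1/2}$ in (b). Both are $o(N^{-1/2})$.

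For (c) take $p=\lceil nN^{-1/4}\rceil$ and $\sigma=C$. Then $C_0pH/n\le\varrho\zeta$, and the middle term is $O(N^{-3/4+2d\kappa})=o(N^{-1/2})$. ∎

Let $W_k(z)=g_0^{-1}\mathbb P_n\{L_k(X-z)\psi_\tau(\varepsilon)\}$, and define $\xi_k(z)$ in the same way with $K_{h_k}$ in place of $L_k$. By (2.3),

$$W_k(z)=W_{k-1}(z)+\xi_k(z)-\int K(u)W_{k-1}(z+h_ku)du.\tag{3.6}$$

Suppose $\|z-x\|\le Cb$ and $\|z-\widetilde z\|\le C\varrho a$. Lemma 3.1(i) and B2 give $E\xi_k(z)^2\le C/(nh_k^d)$ and $E\{\xi_k(z)-\xi_k(\widetilde z)\}^2\le C(\varrho+b^{d\nu})/N$. By (3.6) and Minkowski's inequality, uniformly in such points,

$$EW_k(z)^2\le C/N,\qquad E\{W_k(z)-W_k(\widetilde z)\}^2=o(1/N).\tag{3.7}$$

We shall prove by induction that, for all cubes with $\|z_Q-x\|\le3(m-k)b$,

$$\min\Big\{1,\ \sup_{z\in Q}|\widehat q_k(z)-\overline q_k(z)-W_k(z_Q)|\Big\}\le\mathcal R_Q.\tag{3.8}$$

This is trivial for $k=-1$. Suppose it holds for $k-1$, and call its right side $r_Q$. Write $\widehat\phi=\widehat q_{k-1}$, $W=W_{k-1}$ and $c_Q=W(z_Q)$. Fix a cube $Q_0$ with center $z_0$ in the range for $k$. Let $\mathcal Q$ be the set of cubes that meet the ball of radius $2h$ about $z_0$. These cubes lie in the range for $k-1$, and their total volume is at most $Ch^d$. Hence $h^{-d}\sum_{Q\in\mathcal Q}|Q|\mathcal R_Q\le\mathcal R$.

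Let $c_1<1$ be a small positive constant. Call $Q\in\mathcal Q$ *good* if $|c_Q|\le\zeta$ and $r_Q\le c_1$, and *bad* otherwise. By (3.7),

$$P(Q\text{ is bad})\le CN^{-3/4}+Er_Q/c_1=o(N^{-1/2}).$$

On a good cube $\widehat\phi>0$ and, for $z\in Q_0$,

$$\widehat\phi=\phi(x)+O(\eta+r_Q),\qquad(\widehat\phi-\phi)\ell_z=c_Q+O(r_Q+\eta|c_Q|).\tag{3.9}$$

For the second relation, note that $\widehat\phi=\phi$ and $c_Q=0$ if $k=0$, while $\ell_z=1+O(b)$ if $k\ge1$.

Define the score

$$S(z,\delta)=\frac1n\sum_{t=1}^nK_h(X_t-z)\,\chi\Big(\frac{X_t-z}h\Big)\,\psi_\tau\Big(\frac{Y_t}{\widehat\phi(X_t)}-(\theta(z)+\delta)'\chi\Big(\frac{X_t-z}h\Big)\Big),$$

and define $\delta^*\in\mathbb R^{d+1}$ by

$$g_0\phi(x)\Lambda\delta^*=\mathbb P_n\Big\{K_h(X-z_0)\chi\Big(\frac{X-z_0}h\Big)\psi_\tau(\varepsilon)\Big\}-g_0\int K(u)\chi(u)W(z_0+hu)du.$$

By Lemma 3.1(i) and (3.7), $E\|\delta^*\|^2\le C/N$.

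**Lemma 3.4.** *Assume* B1–B3, *and* (3.8) *for $k-1$. For all $z\in Q_0$ and $\|\delta\|\le c_1$,*

$$\|S(z,\delta)-g_0\phi(x)\Lambda(\delta^*-\delta)\|\le\mathcal R+C\eta\|\delta\|+C\|\delta\|^2.\tag{3.10}$$

**Proof.** The coordinates of $K\chi$ are linear combinations of the nonnegative functions $K(u)$ and $K(u)(1+u_i)$. Let $A$ be one of these functions. Write $\Omega_r$ for its oscillation, which obeys the bound in B2, and put $A_z(y)=A((y-z)/h)$. It suffices to expand the scalar score $S_A(z,\delta)$, in which $A$ replaces $K\chi$ as the weight.

*Step 1: discretizing $z$.* Take at most $C(\varrho/\gamma)^d$ points $z^*\in Q_0$ such that each $z\in Q_0$ has one with $\|z-z^*\|<\gamma a$. Then $|A_z-A_{z^*}|\le\Omega_\gamma((\cdot-z^*)/h)$. Put $\psi^0=\psi_\tau(\varepsilon-D_{z_0}(X))$.

The functions $\Omega_\gamma((X-z^*)/h)$ have expectations at most $C\gamma h^d$. They and the functions $(A_{z^*}-A_{z_0})\psi^0$ are all dominated by $\Omega_{C\varrho}((X-z_0)/h)$, so Corollary 3.3(a) applies. Also, by (3.4) and Lemma 3.1(i), $h^{-d}\mathbb Z_n\{A_{z_0}(\psi^0-\psi_\tau(\varepsilon))\}$ has variance at most $C(h+h^{d\nu})/N$. It follows that

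$$h^{-d}\mathbb P_n|A_z-A_{z^*}|\le\mathcal R,\qquad h^{-d}\big|\mathbb Z_n(A_{z^*}\psi^0)-\mathbb P_n\{A_{z_0}\psi_\tau(\varepsilon)\}\big|\le\mathcal R.\tag{3.11}$$

*Step 2: shifts that are constant on cubes.* Let $\mathcal E$ consist of $0$ and the points $\pm\gamma(1+\varrho)^i$, $i\ge0$, that lie in $[-e_0,e_0]$. For $Q\in\mathcal Q$ consider

$$f_{z^*,e}=1(X\in Q)A_{z^*}(X)\{\psi_\tau(\varepsilon-D_{z^*}(X)-e)-\psi^0\},\qquad e\in\mathcal E.$$

There are at most $C(\varrho/\gamma)^d\varrho^{-1}\log N\le N^{d/2+2\kappa}$ such functions. By (3.4), those with $|e|\le\zeta$ vanish unless $|\varepsilon-D_{z_0}(X)|\le\zeta+Ca$. Apply Corollary 3.3(b) to these and Corollary 3.3(c) to the rest. For all $z^*$ and $e$ we obtain

$$|\mathbb Z_nf_{z^*,e}|\le|Q|(\mathcal R_Q+\varrho|e|).\tag{3.12}$$

For fixed $e$, the expectation of $1(X\in Q)A_{z^*}(X)\psi_\tau(\varepsilon-D_{z^*}(X)-e)$ is $-\int_QA_{z^*}(y)G(D_{z^*}(y)+e,y)dy$. Here

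$$G(D_{z^*}(y)+e,y)=G(D_{z^*}(y),y)+g_0e+O(b|e|+e^2),$$

and $\int A_{z^*}(y)G(D_{z^*}(y),y)dy=0$ by (2.2).

Now let $e(\cdot)$ take an arbitrary value $e_Q\in\mathcal E$ on each $Q\in\mathcal Q$, and put
$$S^\circ(e)=h^{-d}\mathbb P_n\{A_{z^*}(X)\psi_\tau(\varepsilon-D_{z^*}(X)-e(X))\}.$$
Summing over cubes and using (3.11) and (3.12), we get

$$\Big|S^\circ(e)-h^{-d}\mathbb P_n\{A_{z_0}\psi_\tau(\varepsilon)\}+\frac{g_0}{h^d}\int A_{z^*}(y)e(y)dy\Big|\le\mathcal R+\frac C{h^d}\sum_{Q\in\mathcal Q}|Q|(\eta|e_Q|+e_Q^2).\tag{3.13}$$

This holds simultaneously for all choices of the $e_Q$, so they may depend on the data.

*Step 3: bracketing the pilot.* If $X_t$ lies in a good cube, the factor $\psi_\tau$ in $S_A(z,\delta)$ equals $\psi_\tau(\varepsilon_t-D_{z^*}(X_t)-\Delta(X_t))$, where

$$\Delta(y)=(\widehat\phi-\phi)(y)\ell_z(y)+\widehat\phi(y)\,\delta'\chi\Big(\frac{y-z}h\Big)+D_z(y)-D_{z^*}(y).$$

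For $y\in Q$ put $\Delta^*(y)=c_Q+\phi(x)\delta'\chi((y-z_0)/h)$. If $Q$ is good, (3.4) and (3.9) give

$$|\Delta(\widetilde y)-\Delta^*(y)|\le C(r_Q+\gamma+\eta|c_Q|+\eta\|\delta\|)\quad\text{for all }y,\widetilde y\in Q.$$

In particular $\sup_Q|\Delta|\le e_0/2$ when $c_1$ is small. Round $\inf_Q\Delta$ down and $\sup_Q\Delta$ up to points $e_Q^-$ and $e_Q^+$ of $\mathcal E$. The rounding errors are at most $\gamma+\varrho\sup_Q|\Delta|$. If $Q$ is bad, put $e_Q^\pm=0$, and note that $|\Delta^*|1(Q\text{ is bad})\le C1(Q\text{ is bad})+c_Q^2$. In both cases

$$\sup_Q|e_Q^\pm-\Delta^*|\le\mathcal R_Q+C\eta\|\delta\|,\qquad\eta|e_Q^\pm|+(e_Q^\pm)^2\le\mathcal R_Q+C\eta\|\delta\|+C\|\delta\|^2.\tag{3.14}$$

The second bound follows from the first, because $|e_Q^\pm|\le e_0$ and $Ec_Q^2\le C/N$.

Let $P_Q=\mathbb P_n1(X\in Q)/|Q|$. It has bounded mean, and variance at most $C/(n|Q|)=o(N^{-1/2})$. Thus

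$$P_Q1(Q\text{ is bad})\le C1(Q\text{ is bad})+(P_Q-EP_Q)^2\le\mathcal R_Q.$$

So observations in bad cubes contribute at most $\mathcal R$ to each of the scores. Since $A\ge0$ and $\psi_\tau$ is nondecreasing, (3.11) now gives

$$S^\circ(e^+)-\mathcal R\le S_A(z,\delta)\le S^\circ(e^-)+\mathcal R.$$

Finally, (3.7) and $|A_{z^*}-A_{z_0}|\le\Omega_{C\varrho}((\cdot-z_0)/h)$ imply

$$\Big|h^{-d}\int A_{z^*}\Delta^*-\int A(u)\{W(z_0+hu)+\phi(x)\delta'\chi(u)\}du\Big|\le\mathcal R+C\eta\|\delta\|.$$

The last two displays, together with (3.13) and (3.14), prove (3.10). ∎

**Proof of Theorem 2.1.** We complete the induction by a monotonicity argument of the kind used by Koenker and Zhao (1996). With $\mathcal R$ as in (3.10) and $C_1$ a large constant, let

$$T=C_1(\mathcal R+\eta\|\delta^*\|+\|\delta^*\|^2+N^{-1}).$$

Then $ET=o(N^{-1/2})$. For a small constant $c_2$, consider the event that $Q_0$ is good and $T\le c_2$. Its complement has probability $o(N^{-1/2})$.

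On this event $\|\delta^*\|+T\le c_1$. For every $z\in Q_0$ and every unit vector $\mathbf u$, (3.10) gives

$$\mathbf u'S(z,\delta^*+T\mathbf u)\le-cT+\mathcal R+C\eta(\|\delta^*\|+T)+C(\|\delta^*\|^2+T^2)<0.$$

Since $\widehat\phi(z)>0$, we may substitute $(\beta_0,h\beta_1')'=\widehat\phi(z)(\theta(z)+\delta)$ in (2.1). After division by $n\widehat\phi(z)$, the criterion is a convex function of $\delta$ with subgradient $-S(z,\delta)$. The last display therefore forces every minimizer to satisfy $\|\widehat\delta-\delta^*\|\le T$. By (3.9),

$$\begin{aligned}\widehat q_k(z)-\overline q_k(z)&=(\widehat\phi-\phi)(z)\ell_z(z)+\widehat\phi(z)\widehat\delta_0\\&=c_{Q_0}+\phi(x)\delta_0^*+O(r_{Q_0}+T+\eta|c_{Q_0}|+\eta\|\delta^*\|).\end{aligned}$$

As $\Lambda$ is block diagonal, (3.6) gives $c_{Q_0}+\phi(x)\delta_0^*=W_k(z_0)$. This proves (3.8) for $k$. The theorem is the case $k=m$, $z=z_Q=x$. ∎

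**Proof of Theorem 2.2.** *The limit law.* By passing to subsequences, we may assume that each ratio $a/h_k$ converges. Expanding (2.3) writes $L_m$ as a sum over nonempty sets $I\subset\{0,\dots,m\}$, the term for $I$ being $(-1)^{|I|-1}$ times the convolution of the $K_{h_k}$, $k\in I$.

Consider a term containing an index $k$ with $a/h_k\to0$. Its $L^2$ norm is $o(a^{-d/2})$. Its contribution to $W_m(x)$ is an average of translates of $\xi_k$, and so is $o_P(N^{-1/2})$. Let $L$ be the sum of the remaining terms. It integrates to one, is bounded by $Ca^{-d}$, and is supported in a cube of volume $v\asymp a^d$. Hence $\int L^2\asymp a^{-d}$, with the lower bound given by the Cauchy–Schwarz inequality. If one bandwidth is of smaller order than the rest, then $L=K_a$. This proves both statements about $s_n$.

Put $f=a^dL(X-x)\psi_\tau(\varepsilon)$. It is bounded and centered, and $Ef^2\sim\tau(1-\tau)f_X(x)a^{2d}\int L^2\asymp v$. By Theorem 2.1, it remains to show that $(nEf^2)^{-1/2}\sum_tf(\varepsilon_t,X_t)$ is asymptotically standard normal.

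Choose $1/(1+\lambda)<\iota'<\iota<1/3$. Alternate large blocks of length $p=\lfloor n^\iota\rfloor$ with small blocks of length $p'=\lfloor n^{\iota'}\rfloor$. By Lemma 3.1(i), the small blocks and the final incomplete block together have variance $o(N)$, and a large block sum $\Sigma$ has variance $pEf^2(1+o(1))$. By (3.1), treating the large blocks as independent changes the characteristic function by at most $C(n/p)\alpha(p')\to0$.

Lindeberg's condition requires $E\{\Sigma^21(|\Sigma|>tN^{1/2})\}=o(pv)$ for each $t>0$. Let $M\le p$ count the observations in the block with $X-x$ in the supporting cube, so that $|\Sigma|\le CM$. If $Cp\le tN^{1/2}$, the expectation is zero. Otherwise $pv=O(p^3/n)=o(1)$. As $N\to\infty$, the event forces $M\ge2$, so by B1(iii) the expectation is at most

$$CE\{M(M-1)\}\le C(pv^{1+\nu}+p^2v^2)=o(pv).$$

This proves (2.4).

*Part* (i). First let $k=0$, so that $h=h_0$, and put $\beta=\overline q_0-q$. Since $\Upsilon\le Ch^2$, (3.3) and Taylor's formula give, uniformly near $x$,

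$$\beta(z)=h^2\mathcal Dq(z)+O(h^2\omega(h)).\tag{3.15}$$

We claim that, on the ball $\|z-x\|\le h$,

$$\|\dot\beta\|\le Ch\omega(h),\qquad\dot\beta\text{ has Lipschitz constant }C\omega(h).\tag{3.16}$$

We may assume that $g$ is smooth, provided the constants involve only its bounds and its Lipschitz constant. Indeed, $g$ is a uniform limit of smooth functions with the same Lipschitz constant. For fixed $n$ the corresponding roots converge uniformly, because the Jacobian is bounded below, and (3.16) passes to the limit by the Arzelà–Ascoli theorem.

Fix a coordinate $i$. Let $l$ be the affine function tangent to $\partial_iq$ at $x$, and put $R=\partial_iq-l$. Let $G_i(e,y)=\partial G(e,y)/\partial y_i$; it is Lipschitz in $e$ and vanishes at $e=0$. For $\|y-x\|\le2h$ we have

$$|R(y)|\le Ch\omega(h),\qquad\|\dot R(y)\|\le C\omega(h),\qquad|D_z(y)|\le Ch^2,$$

the last by (3.3). Differentiating (2.2) in $z_i$ gives

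$$\partial_i\theta(z)=(l(z),h\dot l\,')'+M(z)^{-1}V(z),\tag{3.17}$$

where, with $u=(y-z)/h$,

$$\begin{aligned}M(z)&=h^{-d}\int K(u)\chi(u)\chi(u)'g(D_z(y),y)\,dy,\\V(z)&=h^{-d}\int K(u)\chi(u)\{g(D_z(y),y)R(y)-G_i(D_z(y),y)\}\,dy.\end{aligned}$$

The expression in braces is $O(h\omega(h))$, and so is $M^{-1}V$. By (3.3), $\theta_i(z)/h=\partial_iq(z)+O(h)$. Therefore

$$\frac{\partial D_z(y)}{\partial z_i}=l(y)+O(h\omega(h))-\frac{\theta_i(z)}h=O(h).$$

So the expression in braces has Lipschitz constant $Ch$ in $z$. By B2, replacing $z$ by $\widetilde z$ changes $h^{-d}K\chi$ and $h^{-d}K\chi\chi'$ by at most $C\|z-\widetilde z\|/h$ in $L^1(dy)$. Thus $V$ has Lipschitz constant $C\omega(h)$ and $M$ has Lipschitz constant $C/h$. It follows that $M^{-1}V$ has Lipschitz constant $C\omega(h)$. By (3.17), $\partial_i\beta=(M^{-1}V)_0-R$, which proves (3.16).

Now let $k=1$, so that $w=1/(1+\beta/q)$. By (3.3), $|B_n|\le C\Upsilon(x)$. If $h_0\le h_1$, then (3.15) shows that $w$ varies by at most $Ch_0^2\omega(h_1)$ over the ball of radius $h_1$ about $x$. If $h_0>h_1$, then (3.15) and (3.16) show that $\dot w$ has Lipschitz constant $C\omega(h_0)$ on that ball, so $w$ is within $Ch_1^2\omega(h_0)$ of its tangent at $x$. In both cases $\Upsilon(x)\le Ca^2\omega(b)$.

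*Part* (ii). Let $\pi_{-1}=1$ and $\pi_k=h_0^2\cdots h_k^2$, and write $q/\overline q_k=1+\pi_k\varphi_k$. We show by induction that $\varphi_k\to\varphi_k^\infty$ in $C^{2(m-k)}$ on a ball about $x$, where

$$\varphi_{-1}^\infty=q-1,\qquad\varphi_k^\infty=(-1)^{k+1}\mathcal D^k(\mathcal Dq/q)\quad(k\ge0).$$

The case $k=-1$ is an identity. Assume the claim for $k-1$, and put $y=z+hu$. Define $r$ and $\vartheta$ by

$$w(y)=w(z)+h\dot w(z)'u+\pi_kr(z,u),\qquad\ell_z(y)=w(z)+h\dot w(z)'u+\pi_k\vartheta(z)'\chi(u).$$

Then $r(z,u)=\int_0^1(1-t)u'\ddot\varphi_{k-1}(z+thu)u\,dt$, and $\vartheta$ is bounded by (3.3). Dividing (2.2) by $\pi_k$ gives

$$\int K\chi\,\phi(y)(\vartheta'\chi-r)\,\Gamma\big(\pi_k\phi(y)(\vartheta'\chi-r),y\big)\,du=0.$$

As a function of $(\vartheta,z)$, the left side converges in $C^{2(m-k)}$ on compact sets to

$$\phi^\infty(z)g(0,z)\Big\{\Lambda\vartheta-\frac12\int K(u)\chi(u)\,u'\ddot\varphi_{k-1}^\infty(z)u\,du\Big\},$$

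where $\phi^\infty=1$ if $k=0$ and $\phi^\infty=q$ otherwise. The limit is affine in $\vartheta$ with an invertible matrix. So $\vartheta(z)$ converges uniformly to its root and, if $k<m$, implicit differentiation gives convergence of the derivatives up to order $2(m-k)$. In particular, $\vartheta_0\to\mathcal D\varphi_{k-1}^\infty$.

Since $q/\overline q_k=w/(w+\pi_k\vartheta_0)$, we have $\varphi_k=-\vartheta_0/(w+\pi_k\vartheta_0)$. Here $w=q$ if $k=0$, and $w\to1$ in $C^{2(m-k)}$ otherwise. This completes the induction. Formula (2.5) follows from $B_n=-q(x)\pi_m\varphi_m(x)/(1+\pi_m\varphi_m(x))$. ∎

**Proof of Corollary 2.3.** (i) In both cases $na^{d+6}=O(1)$, so B3 holds. As $\omega(b)\le Cb$, Theorem 2.2 gives $B_n^2/s_n^2=O(na^{d+4}b^2)$, and the claims follow from (2.4).

(ii) Take $x=0$, $X_t$ uniform on $[-1,1]^d$, and $q(z)=1+|z_1|^3$. Let $\varepsilon_t$ be independent of $X_t$ with $\tau$-th quantile zero, and with a Lipschitz density that is supported in $[-1/2,1/2]$ and equals a positive constant near zero. Then B1 holds for every $\lambda$, so B3 holds. Moreover $G(e,z)=g_0e$ near the origin.

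Let $Z$ and $\widetilde Z$ be the first coordinates of two independent draws from $K$, and let $\mu=E|Z|^3$. By (2.2), $\overline q_0(z)=1+E|z_1+h_0Z|^3$. Since $\ddot q$ is Lipschitz, the gradient of $\overline q_0-q$ is $O(h_0^2)$, and so is that of $q/\overline q_0$. By (3.3), the slope coordinates of $\theta^{(1)}(0)$ are then $O(h_0^2h_1)$. Also $\int K(u)u\,\overline q_0(h_1u)du=O(h_1)$. The first coordinate of (2.2) for $k=1$ therefore gives

$$\overline q_1(0)=\frac{(1+\mu a^3)(1+\mu b^3)}{1+E|aZ+b\widetilde Z|^3}+O(a^2b^2).$$

Hence $B_n=-\Theta(1+o(1))+O(a^2b^2)$, where $\Theta=E|aZ+b\widetilde Z|^3-\mu a^3-\mu b^3$.

The function $H(t)=(E|Z-t|-|t|)/2$ is continuous, nonnegative and compactly supported, and $H(0)>0$. Because $EZ=0$, Taylor's formula gives $EF(Z)-F(0)=\int H(t)\ddot F(t)dt$ for every twice continuously differentiable $F$. Taking $F(t)=E|at+b\widetilde Z|^3-|at|^3$, we obtain

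$$\Theta=12a^2b\int H(t)H(-at/b)\,dt\ge ca^2b,$$

uniformly in $a/b\in(0,1]$. Thus $B_n^2/s_n^2\ge c\,na^{d+4}b^2$. By (2.4), the convergence (2.6) requires $B_n/s_n\to0$, so it fails. ∎

**Proof of Corollary 2.4.** In both parts $N=O(n^{2s/(2s+d)})$. The condition on $\lambda$ is equivalent to $2s/(2s+d)<4\lambda/(2\lambda+d+2)$, so the last part of B3 holds. In (i), Theorem 2.2 shows that $s_n$ and $B_n$ are both $O(n^{-s/(2s+d)})$. In (ii), choose $l_n\to\infty$ with $hl_n\to0$ and $nh^{d+2s}l_n^{4m}\to0$. Then $B_n/s_n\to0$ by (2.5), and $nh^ds_n^2\to V_\tau\int K^2$. ∎
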